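# The Optimal Mistake Bound for Online Learning of Quantum States, Spectrum by Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong, Li, Wang and Zhang showed that online learning of a $d$-dimensional state $\rho$ adapts to the relative entropy $S(\rho\|I/d)$, giving $O(S(\rho\|I/d)/\varepsilon^2)$ mistakes at accuracy $\varepsilon$. We determine how far this bound can be improved. For every spectrum, dimension and accuracy, we prove an explicit lower bound that holds even if the learner is told the spectrum. We match it, up to absolute constants, with one learner that is not told the spectrum.

The lower bound rests on a serial code in which many clean qubits reuse one maximally mixed register. The upper bound reveals side information to keep a posterior covariance small, and then applies a truncated entropy potential.

The optimal bound can be exponentially smaller than the relative-entropy bound. It is also not monotone in mixedness. A state that is maximally mixed on an unknown subspace of dimension $r\le d/2$ takes $\Theta(\varepsilon^{-2}\log(e\min\{d/r,\varepsilon^2rd\}))$ mistakes when $\varepsilon^2rd\ge1$, so the hardest rank is about $1/\varepsilon$.

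## 1 Introduction

Online learning of quantum states [2] is a basic subroutine of shadow tomography and a standard application of the Matrix Multiplicative Weight Update (MMWU). Its mistake-bound version is the following game.

**Definition 1 (The mistake-bound game).** Fix $d\ge2$, $\varepsilon>0$ and an unknown $d$-dimensional state $\rho$. In round $t$ the adversary presents a Hermitian $O_t$ with $\|O_t\|_{\rm op}\le1$. The learner predicts $\hat y_t$, and then receives $b_t$ with $|b_t-\operatorname{tr}O_t\rho|\le\varepsilon/3$. The round is a *mistake* if $|\hat y_t-\operatorname{tr}O_t\rho|>\varepsilon$. The learner is *proper* if it commits to a state $\rho_t$ before $O_t$ is chosen and predicts $\operatorname{tr}O_t\rho_t$.

MMWU makes $O(\varepsilon^{-2}\log d)$ mistakes [2]. Gong, Li, Wang and Zhang [9] replaced $\log d$ by $S=S(\rho\|I/d)$ in regret and mistake bounds (formally, by $1+S$). They deduced savings for noisy, random and Gibbs states. Two questions remain.

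**(A) Optimality for a given instance.** The lower bound in [9] concerns arbitrary losses, horizons $T\gtrsim d^2$, and the worst comparator of a given entropy. It does not identify the difficulty of a given target. No lower bound can hold for a single state, which a learner could hard-code. But $S$ depends only on the spectrum, so there is a natural benchmark. Let $\mathrm{OPT}(\rho,\varepsilon)$ be the minimax expected number of mistakes over all states with the spectrum of $\rho$, for randomized learners that know this spectrum.

> *What is $\mathrm{OPT}(\rho,\varepsilon)$, and can one learner attain it for all spectra?*

**(B) The role of mixedness.** The applications in [9] all draw on the principle that a flatter spectrum is easier to learn.

> *Does this principle hold for the optimal learner?*

We settle both questions up to constants.

### 1.1 Our results

#### 1.1.1 The optimal bound for each spectrum

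**Definition 2 (Spectral complexity).** Let $\rho$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $h=\lfloor d/2\rfloor$ and $\mu_i=\lambda_i-\lambda_{d+1-i}$ for $i\le h$. For integers $T\ge1$, define
$$\ell_T(i)=1+\log\min\Big\{\frac di,\frac{id}{T}\Big\},\qquad \phi_T(\rho)=\sum_{T/d<i\le h}\mu_i\sqrt{\min\Big\{1,\frac{\ell_T(i)}T\Big\}}.$$
Then $\mathsf M(\rho,\varepsilon)=\mathsf E(\rho,\varepsilon)+\mathsf V(\rho,\varepsilon)$, where, with $\max\emptyset=0$,
$$\mathsf E(\rho,\varepsilon)=\max\{T:\phi_T(\rho)>\varepsilon\},\qquad \mathsf V(\rho,\varepsilon)=d\sum_{i\le h}\log_+\frac{\mu_i\sqrt{i/d}}{\varepsilon}.$$

**Theorem 3 (Main; see Theorems 11 and 15 and Lemma 25).** There are absolute constants $c,C>0$ such that the following hold for all $d$ and $\varepsilon$.

1. Every $\rho$ satisfies $\mathrm{OPT}(\rho,\varepsilon)\ge c\,\mathsf M(\rho,C\varepsilon)$.
2. One deterministic learner, given only $d$ and $\varepsilon$, makes at most $C(1+\mathsf M(\rho,c\varepsilon))$ mistakes on every $\rho$.
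3. At equal accuracies, $\mathrm{OPT}(\rho,\varepsilon)+\log d=\Theta(\mathsf M(\rho,\varepsilon)+\log d)$.

One can read $\phi_T$ as the error that the adversary can sustain for about $T$ rounds. The term $\mathsf V$ counts the digits of the leading eigenvectors that must be learned. The formula simplifies in terms of
$$\Gamma(\rho)=\sum_{i\le h}\mu_i\sqrt{\log(ed/i)}.$$
We always have $\mathsf M\lesssim\Gamma^2/\varepsilon^2\lesssim S/\varepsilon^2$. When $\log d\ll\Gamma^2/\varepsilon^2\le d^{0.99}$, the optimal bound is $\Theta(\Gamma^2/\varepsilon^2)$.

The lower bound covers all learners, including the proper ones studied in [9]. A proper learner matches it whenever the bound is at most $d^{0.99}$ (Section 5.3). The learner for the full range is improper, which is unavoidable for deterministic learners (Example 21). We make no claim of computational efficiency.

#### 1.1.2 Applications

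The table lists some consequences. In the last four rows, $\varepsilon$, $\varepsilon/p$ or $\varepsilon/\beta$, as appropriate, is below a small absolute constant.

| Target | Order of $S/\varepsilon^2$ | Order of $\mathrm{OPT}$ |
|---|---|---|
| Any, with $\log d\ll\Gamma^2/\varepsilon^2\le d^{0.99}$ | $S/\varepsilon^2$ | $\Gamma^2/\varepsilon^2$ |
| Flat of rank $r\le d/2$, with $\varepsilon^2rd\ge1$ | $\varepsilon^{-2}\log(d/r)$ | $\varepsilon^{-2}\log(e\min\{d/r,\varepsilon^2rd\})$ |
| Flat of rank $r\le d/2$, with $\varepsilon^2rd<1$ | $\varepsilon^{-2}\log(d/r)$ | $rd\log(e/(\varepsilon^2rd))$ |
| $p\psi\psi^*+(1-p)I/d$, with $\varepsilon\ge d^{-1/2}$ | $p\,\varepsilon^{-2}\log d$ | $p^2\varepsilon^{-2}\log(e\varepsilon^2d/p^2)$ |
| Typical GUE Gibbs state, $\beta\le1$, $\varepsilon\ge\beta/d$ | $\beta^2/\varepsilon^2$ | $\beta^2/\varepsilon^2$ |

The second row answers (B) negatively. At $\varepsilon=d^{-1/2}$, pure states take $\Theta(d)$ mistakes, while flat states of rank $\sqrt d$ take $\Theta(d\log d)$.

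### 1.2 Overview of techniques

**A reusable register.** One clean qubit and a maximally mixed register of dimension $q$ can store $\Theta(q^2)$ bits with bias $\Theta(1/q)$. Writing the bits leaves the register maximally mixed, so further clean qubits can use it again. Partly purifying the register lowers the rank but uses up dimension. This is the source of the two branches of $\ell_T$.

**Fitting a prescribed spectrum.** We build one code for each dyadic range of eigenvalues and make all of them store the same bits, so their biases add. We place their direct sum in an off-diagonal block of a state with exactly the required spectrum.

**Paying for side information.** For the upper bound we draw a random leaf of a shattered tree and factor each piece of its state as $\Psi\Psi^*$. Whenever the posterior covariance of $\Psi$ has a large eigenvalue, we reveal a rounded row of $\Psi$. This is cheap when the piece has low rank. The entropy potential then only has to cover small eigenvalues, which shrinks the logarithm.

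### 1.3 Related works

**Lower bounds for learning states.** Aaronson [1] proved an $\Omega(\varepsilon^{-2}\log d)$ fat-shattering bound for the class of all states, when $\varepsilon$ exceeds a small inverse power of $d$. Meyer, Adhikary, Guo and Rebentrost [14] proved $\Omega(\varepsilon^{-\eta}\log d)$ for pure states at $\varepsilon=d^{-1/\eta}$, for each $\eta<2$. They raised the problem of removing this relation between $\varepsilon$ and $d$. Corollary 23 removes it, for every rank $r\le d/2$. Bansal and Liu [4] study structure in the measurements rather than in the target.

**Root-logarithmic bounds.** The sum $\sum_i\lambda_i\sqrt{\log(1+d\lambda_i)}$, an uncentered relative of $\Gamma$, appears within the proof in [9]. Root-logarithmic bounds for vector experts appear in [15].

**Codes and discrepancy.** Serial codes are due to Ambainis, Nayak, Ta-Shma and Vazirani [3]. Storing $q^2$ bits with bias about $1/q$ in dimension $O(q)$ is known [5, 6], and Lemma 9 is a standard Euclidean-section estimate [8]. Our decoder uses the one-clean-qubit trace test [12].

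Dadush, Jiang and Reis [6] cover all states by $2^{O(T)}$ relative-entropy balls of radius $O(1+\log(d^2/T))$. This radius is the order of the largest value of $\ell_T$. It does not capture the saving at low rank. Setting heavy directions aside is familiar from discrepancy algorithms [13], and trading entropy for small covariance is familiar from measure decompositions [7]. The sequence $(\mu_i)$ is the spectral spread of [11].

### 1.4 Outlook

**Proper learning at high precision.** We do not determine the optimal proper bound once $\mathsf M$ is about $d$ or larger.

**Efficiency.** It is open whether $\mathsf M$ can be attained at the computational cost of MMWU.

### 1.5 Roadmap

Section 2 collects tools and Section 3 constructs the code. Sections 4 and 5 prove the lower and upper bounds. Section 6 evaluates them. Two supporting proofs are in the appendix.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. Also, $s_i(A)$ is the $i$-th largest singular value, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$. A *contraction* has operator norm at most $1$, and an *observable* is a Hermitian contraction. A state is *flat* if it is a normalized projection. Logarithms are natural, $\log_+=\max\{0,\log\}$, and $\mathsf H$ is Shannon entropy. Note that $\mu_i$ is nonincreasing in $i$, and $\phi_T$ is nonincreasing in $T$.

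### 2.1 Matrix and entropy inequalities

For $f$ on $[0,\infty)$, the map $A\mapsto\operatorname{tr}f(A)$ on positive semidefinite (PSD) matrices is convex if $f$ is convex. It is nonincreasing if $f$ is nonincreasing. Pinsker's inequality states that $S(\omega\|\omega')\ge\frac12\|\omega-\omega'\|_{\rm tr}^2$ for PSD matrices of equal trace at most $1$.

**Lemma 4 (Gordon [10]).** Let $Y_1,\dots,Y_N$ be independent standard Gaussian vectors, and let a norm satisfy $\|v\|\le R\|v\|_2$. Then
$$\mathbb E\min_{\|z\|_2=1}\Big\|\sum_tz_tY_t\Big\|\ge\mathbb E\|Y_1\|-R\sqrt N.$$
Moreover, a standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$.

**Lemma 5.** A random $z\in\mathbb Z^k$ satisfies $\mathsf H(z)\le k\big(\log3+2\,\mathbb E\log(1+\|z\|_1/k)\big)$.

*Proof.* The weights $\frac13(1+|j|)^{-2}$, $j\in\mathbb Z$, sum to less than $1$. Apply Gibbs' inequality to their product, and then concavity of the logarithm. ∎

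### 2.2 Sequential fat-shattering

**Definition 6 ([17]).** A set $\mathcal K$ of states *$\gamma$-shatters a tree of depth $n$* if there are observables $O_t(x_{<t})$, numbers $a_t(x_{<t})$ and states $\rho_x\in\mathcal K$ such that
$$x_t(\operatorname{tr}O_t\rho_x-a_t)\ge\gamma\qquad\text{for all }x\in\{\pm1\}^n,\ t\le n.$$
The largest such $n$ is $\operatorname{sfat}_\gamma(\mathcal K)$, with $\operatorname{sfat}_\gamma(\emptyset)=-1$.

The next lemma is the standard optimal algorithm [17], adapted to our feedback.

**Lemma 7.** Some learner makes at most $\operatorname{sfat}_{\varepsilon/6}(\mathcal K)+1$ mistakes up to the time when the feedback has excluded all of $\mathcal K$.

*Proof.* Let $\mathcal W$ be the states of $\mathcal K$ consistent with the past. Let $\mathcal W_b$ be those also consistent with feedback $b$ on the current observable. Call $b$ *full* if $\mathcal W_b$ and $\mathcal W$ have the same $\operatorname{sfat}_{\varepsilon/6}$. Two full values at distance at least $\varepsilon$ would give a deeper tree for $\mathcal W$. So the full values lie in an interval of length $\varepsilon$, and the learner predicts its midpoint. If $b_t$ is full, the error is at most $5\varepsilon/6$. Every mistake therefore lowers the dimension. ∎

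## 3 Serial Codes with a Reusable Register

**Definition 8.** A *serial code* of length $n$ and bias $\gamma$ consists of states $\sigma_x$, $x\in\{\pm1\}^n$, and observables $O_t(x_{<t})$ such that $\operatorname{tr}O_t\sigma_x=\gamma x_t$ for all $x$ and $t$.

We first store many numbers in one contraction.

**Lemma 9.** Let $1\le a\le b$ and $1\le N\le\lceil ab/72\rceil$. There are real $a\times b$ contractions $G_1,\dots,G_N$ with the following property. For every $y$ with $\|y\|_\infty\le a/(28\sqrt N)$, some real contraction $W$ satisfies $\langle G_t,W\rangle=y_t$ for all $t$.

*Proof.* If $N=1$, take $G_1=(I_a\ 0)$ and let $W$ be a multiple of it. Otherwise $N\le ab/36$. Let $Y_t$ be independent standard Gaussian $a\times b$ matrices. Since $\|Y\|_F^2\le\|Y\|_{\rm tr}\|Y\|_{\rm op}$, Cauchy–Schwarz gives
$$\mathbb E\|Y_1\|_{\rm tr}\ge\frac{(\mathbb E\|Y_1\|_F)^2}{\mathbb E\|Y_1\|_{\rm op}}\ge\frac{2ab/\pi}{2\sqrt b}.$$
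Lemma 4 with $R=\sqrt a$ yields
$$\mathbb E\min_{\|z\|_2=1}\Big\|\sum_t z_tY_t\Big\|_{\rm tr}\ge\Big(\frac1\pi-\frac16\Big)a\sqrt b\ge\frac{a\sqrt b}7.$$
Gaussian concentration gives $\mathbb E\max_t\|Y_t\|_{\rm op}\le2\sqrt b+\sqrt{2\log N}\le4\sqrt b$. In some outcome the minimum is therefore at least $a/28$ times the maximum.

After rescaling, we have contractions with $\|\sum_t z_tG_t\|_{\rm tr}\ge a\|z\|_2/28$ for all $z$. The left side is the support function of the compact convex set $\{(\langle G_t,W\rangle)_t:\|W\|_{\rm op}\le1\}$. This set thus contains the Euclidean ball of radius $a/28$, and hence the required cube. ∎

### 3.1 Main result

**Theorem 10 (Main technical result).** Let $1\le L\le n$ be integers and let $r$ be a power of two. There is a serial code of length $n$ and bias $\frac1{40}\sqrt{L/n}$ whose states are flat of rank $r$, in dimension at most $2^L\max\{r,288n/r\}$.

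*Proof.* Put $N=\lceil n/L\rceil\le2n/L$, and choose a power of two $q$ with $72n\le q^2<288n$. We store $LN$ bits in blocks $x^1,\dots,x^L\in\{\pm1\}^N$. Bits after the $n$-th are fixed to $+1$.

*One block.* Apply Lemma 9 with $a=b=q$. Every real square contraction $P\operatorname{diag}(s_j)Q^\top$, with $P,Q$ orthogonal, is the entrywise real part of the unitary $P\operatorname{diag}\big(s_j+\mathrm i\sqrt{1-s_j^2}\big)Q^\top$. So for each $y\in\{\pm1\}^N$ there is a unitary $U(y)$ with
$$\frac1q\langle G_t,U(y)\rangle=\frac{y_t}{28\sqrt N}\qquad(t\le N).\tag{1}$$

*The register.* Let $R=\mathbb C^q$. Choose a flat rank-$r$ state $\tau$ on $R\otimes R'$ whose marginal on $R$ is $I/q$, as follows.

- If $r\ge q$, take $R'=\mathbb C^{r/q}$ and $\tau=I/r$.
- If $r<q$, write $R=\mathbb C^r\otimes\mathbb C^{q/r}$. Make the first factor maximally mixed, and make the second maximally entangled with $R'=\mathbb C^{q/r}$.

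In both cases $\dim(R\otimes R')=\max\{r,q^2/r\}$.

*Encoding.* Add $L$ qubits. Let $C_l$ apply $U(x^l)$ to $R$, controlled on qubit $l$. Set
$$\sigma_x=C_1\cdots C_L\big(|+\rangle\langle+|^{\otimes L}\otimes\tau\big)C_L^*\cdots C_1^*.$$
This state is flat of rank $r$ and has the claimed dimension.

*Decoding.* Let $B_{l,t}=|1\rangle\langle0|_l\otimes G_t+|0\rangle\langle1|_l\otimes G_t^\top$. For bit $t$ of block $l$, use
$$O_{l,t}=C_1\cdots C_{l-1}\,B_{l,t}\,C_{l-1}^*\cdots C_1^*.$$
This observable depends only on earlier blocks.

Let $\omega$ be the state after $C_L,\dots,C_{l+1}$ have acted. Tracing out the control qubit of any of these gates applies a channel $A\mapsto\frac12(A+UAU^*)$ to $R$, and this channel fixes $I/q$. So the marginal of $\omega$ on qubit $l$ and $R$ is $|+\rangle\langle+|\otimes I/q$, whatever the later blocks contain. By (1),
$$\operatorname{tr}O_{l,t}\sigma_x=\operatorname{tr}(C_l^*B_{l,t}C_l\,\omega)=\frac1q\operatorname{Re}\operatorname{tr}G_t^\top U(x^l)=\frac{x^l_t}{28\sqrt N}.$$
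Since $28\sqrt2<40$, scaling the observables down gives the stated bias. ∎

## 4 A Lower Bound for Every Spectrum

Put $C_0=40\cdot512$ and $K=288\cdot512^2$.

**Theorem 11 (Lower bound).** Every $\rho$ satisfies $\mathrm{OPT}(\rho,\varepsilon)=\Omega(\mathsf M(\rho,C_0\varepsilon))$. This holds against an oblivious randomized adversary whose target has the spectrum of $\rho$ and a Haar-random eigenbasis. The bound $\Omega(\mathsf E(\rho,C_0\varepsilon))$ holds even with exact feedback.

We begin by relaxing the constraint on the spectrum.

**Lemma 12.** Let $Z\in\mathbb C^{h\times h}$ satisfy $s_i(Z)\le\mu_i$ for all $i$. There is a state $\rho_Z$ with the spectrum of $\rho$ such that $\operatorname{tr}\widehat G\rho_Z=\langle G,Z\rangle$ for all $G$. Here $\widehat G=\begin{pmatrix}0&G\\G^*&0\end{pmatrix}$, padded with zeros if $d$ is odd.

*Proof.* Take a full singular value decomposition $Z=\sum_is_iu_iv_i^*$. On the span of $(u_i,0)$ and $(0,v_i)$, put
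$$\frac{\lambda_i+\lambda_{d+1-i}}2I_2+\frac12\begin{pmatrix}\sqrt{\mu_i^2-s_i^2}&s_i\\s_i&-\sqrt{\mu_i^2-s_i^2}\end{pmatrix}.$$
Its eigenvalues are $\lambda_i$ and $\lambda_{d+1-i}$. If $d$ is odd, put $\lambda_{h+1}$ on the remaining coordinate. The resulting state has upper right block $Z/2$. ∎

### 4.1 The term $\mathsf E$

**Proposition 13.** For every $T\ge1$ there is a serial code of length $n=\max\{1,\lfloor T/K\rfloor\}$ and bias at least $\phi_T(\rho)/C_0$, all of whose states have the spectrum of $\rho$.

*Proof.* If $n=1$, apply Lemma 12 with $Z=\pm\operatorname{diag}(\mu_i)$ and $G=I$. The bias is $\sum_i\mu_i\ge\phi_T$. So assume $T\ge Kn$ and $\phi_T>0$. The latter forces $d^2>2T$, and hence $d\ge512$.

For powers of two $r$, put $d_r=\max\{r,288n/r\}$. Let $\mathcal R$ be the set of those $r$ with $d_r\le d/512$. For $r\in\mathcal R$, take the code $(\sigma^{(r)}_x,O^{(r)}_t)$ of Theorem 10 with
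$$L_r=\min\{n,\lfloor\tfrac12\log_2(d/d_r)\rfloor\}.$$
Its dimension is at most $\sqrt{d\,d_r}$. These dimensions are bounded by two geometric series, each with ratio $2^{-1/2}$ and first term $d/\sqrt{512}$. Their total is at most $7d/\sqrt{512}\le d/3\le h$. After padding with zeros, we can therefore form the $h\times h$ matrices
$$Z_x=\bigoplus_{r\in\mathcal R}r\mu_{2r-1}\,\sigma_x^{(r)},\qquad G_t=\bigoplus_{r\in\mathcal R}O_t^{(r)}.$$
Block $r$ has $r$ nonzero singular values, all equal to $\mu_{2r-1}$. Assigning them to the indices $r,\dots,2r-1$ shows that $s_i(Z_x)\le\mu_i$. Lemma 12 now gives a code with the required spectrum and with bias
$$\gamma=\frac1{40}\sum_{r\in\mathcal R}r\mu_{2r-1}\sqrt{L_r/n}.$$

To compare $\gamma$ with $\phi_T$, charge each $i\in(T/d,h]$ to the largest power of two $r\le\min\{(i+1)/2,\ d/512\}$. Then $2r-1\le i<512r$, where the second inequality uses $d\ge2i$. Since $T\ge Kn$,
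$$\frac dr\ge\max\Big\{512,\frac di\Big\},\qquad\frac{rd}{288n}\ge512\,\frac{id}T>512.$$
So $r\in\mathcal R$ and $1+\log(d/d_r)\ge\ell_T(i)$. For $u\ge512$ we have $\lfloor\frac12\log_2u\rfloor\ge\frac13(1+\log u)$. Together with $T\ge3n$, this gives
$$L_r/n\ge\min\{1,\ell_T(i)/T\}.$$
Each $r$ is charged fewer than $512r$ times, and only by indices with $\mu_i\le\mu_{2r-1}$. Hence $\phi_T\le512\cdot40\,\gamma$. ∎

### 4.2 The term $\mathsf V$

**Proposition 14.** The states with the spectrum of $\rho$ shatter, at margin $5\varepsilon/3$, a tree of depth $\Omega(\mathsf V(\rho,C_0\varepsilon))$. The tree admits valid feedback $b_t$ depending only on $x_{\le t}$.

*Proof.* Let $k$ be the largest index with $\mu_k\sqrt{k/d}>C_0\varepsilon$. If there is none, then $\mathsf V=0$. For $i\le k$, put
$$u_i=\log\frac{\mu_i\sqrt{k/d}}{C_0\varepsilon}>0.$$
Then $\mathsf V(\rho,C_0\varepsilon)\le d\sum_{i\le k}u_i$. Below, $r$ ranges over the powers of two with $2r-1\le k$, and $r_*$ is the largest. Thus $\sum r\le k\le4r_*-2$.

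*A box of free parameters.* Let rows $r,\dots,2r-1$ of $Z$ be $\nu_rW_r$, where $W_r$ is an $r\times h$ contraction and $\nu_r=\mu_{2r-1}\sqrt{r/k}$. All other rows are zero. For $r\le i<2r$, deleting the first $r-1$ rows gives
$$s_i(Z)\le s_r(Z)\le\Big(\sum_{r'\ge r}\nu_{r'}^2\Big)^{1/2}\le\mu_{2r-1}\le\mu_i.$$
The remaining singular values vanish, so Lemma 12 applies. By Lemma 9, block $r$ supplies $\lceil rh/72\rceil\le rd$ observables whose values can be set independently in $[-\theta_r,\theta_r]$, where
$$\theta_r=\frac{\nu_r\sqrt{r/d}}{28}=\frac{\mu_{2r-1}\sqrt{k/d}}{28}\cdot\frac rk.$$

*Reading digits.* Put $m_r=\max\{0,\lfloor\log_7(\theta_r/\varepsilon)\rfloor\}$. Give each observable $O$ of block $r$ the value $2\varepsilon\sum_{j=0}^{m_r-1}7^jx_j$, using fresh signs for each observable. This value lies in $[-\theta_r,\theta_r]$.

Present $7^{-j}O$ for $j=m_r-1,\dots,0$. Its value is $a+2\varepsilon x_j+\zeta$, where $a$ depends only on signs already read and $|\zeta|\le\varepsilon/3$. Use threshold $a$ and feedback $a+2\varepsilon x_j$.

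*Counting.* The depth is at least
$$\frac h{72\log7}\sum_rr\log\frac{\theta_r}{7\varepsilon}=\frac h{72\log7}\sum_rr\Big(u_{2r-1}+\log\frac{C_0}{196}-\log\frac kr\Big).$$
We have $C_0/196>64$ and
$$\sum_rr\log(k/r)\le r_*\sum_{j\ge0}2^{-j}(j+2)\log2=r_*\log64.$$
So the last two terms have a nonnegative total. Finally, the intervals $[2r-1,4r-2]$ cover $[1,k]$, which gives $\sum_{i\le k}u_i\le2\sum_rr\,u_{2r-1}$. ∎

*Proof of Theorem 11.* Take the deeper of two trees: that of Proposition 13 with $T=\mathsf E(\rho,C_0\varepsilon)$, if this is nonzero, and that of Proposition 14. Both have margin greater than $\varepsilon$. In both, $O_t$ depends only on $x_{<t}$ and the feedback depends only on $x_{\le t}$. In the first, the feedback is exact.

Draw $x$ uniformly. Then $x_t$ is independent of $\hat y_t-a_t$, so each round is a mistake with probability at least $1/2$. Conjugating all states and observables by an independent Haar unitary leaves this argument unchanged. ∎

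## 5 Matching Upper Bounds

**Theorem 15 (Upper bound).** For an absolute $c>0$, a deterministic learner given only $d$ and $\varepsilon$ makes $O(1+\mathsf M(\rho,c\varepsilon))$ mistakes on every $\rho$.

### 5.1 Shattered trees with side information

Let $x$ be uniform on $\{\pm1\}^n$. A *revelation scheme* is a sequence of partitions $\mathcal P_1,\dots,\mathcal P_{n+1}$ of $\{\pm1\}^n$ in which $\mathcal P_{t+1}$ refines $\mathcal P_t$ and determines $x_t$. Its *cost* is the entropy of the extra information:
$$\mathsf H(\mathcal P_1)+\sum_t\mathsf H(\mathcal P_{t+1}\mid\mathcal P_t,x_t)=n\log2-\sum_t\mathsf H(x_t\mid\mathcal P_t).\tag{2}$$
The equality is the chain rule.

Write $\mathbb E_t$ for expectation given $\mathcal P_t$. Put $\pi_t=\Pr[x_t=1\mid\mathcal P_t]$ and $\xi_t=\mathbf 1[x_t=1]-\pi_t$. For a matrix-valued function $Y$ of $x$, define
$$\mathcal D(Y)=\sum_{t=1}^n\mathbb E\,\big\|\mathbb E_t[\xi_tY]\big\|_{\rm tr}.$$
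This is a seminorm. It vanishes on functions determined by $\mathcal P_1$, and $\mathcal D(Y)\le n\,\mathbb E\|Y\|_{\rm tr}$.

**Lemma 16.** Let $\rho_x$ be the leaves of a $\gamma$-shattered tree of depth $n$. Every scheme of cost at most $n/3$ satisfies $\mathcal D(\rho_x)\ge\gamma n/8$.

*Proof.* We have $\mathbb E_t\xi_t=0$ and $\xi_t=x_t|\xi_t|$. Also, $\mathcal P_t$ determines $O_t$ and $a_t$. So
$$\|\mathbb E_t[\xi_t\rho_x]\|_{\rm tr}\ge\mathbb E_t[\xi_t(\operatorname{tr}O_t\rho_x-a_t)]\ge2\gamma\pi_t(1-\pi_t).$$
Binary entropy, in bits, is at most $2\sqrt{\pi(1-\pi)}\le\frac14+4\pi(1-\pi)$. By (2), the conditional entropies of the $x_t$ total at least $n/2$ bits. Hence $\sum_t\mathbb E\,\pi_t(1-\pi_t)\ge n/16$. ∎

A *factor of width $r$* is a function $\Psi(x)\in\mathbb C^{d\times r}$ with $\|\Psi\|_F\le1$. Its posterior mean and covariance are
$$M_t=\mathbb E_t\Psi,\qquad\Sigma_t=\mathbb E_t[(\Psi-M_t)(\Psi-M_t)^*].$$
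We say that $\Psi$ is *$\kappa$-capped* if $\Sigma_t\preceq\kappa I$ for all $t$ and $x$. The next two lemmas give the cost and the benefit of a cap.

**Lemma 17.** Fix a partition $\mathcal P_0$, finitely many factors $\Psi_\alpha$ of widths $r_\alpha$, and numbers $\kappa_\alpha>0$. There is a scheme, with $\mathcal P_1$ refining $\mathcal P_0$, in which each $\Psi_\alpha$ is $\kappa_\alpha$-capped. Its cost is at most $\mathsf H(\mathcal P_0)+14\sum_\alpha r_\alpha/\kappa_\alpha$.

*Proof.* Start from $\mathcal P_0$ and reveal $x_1,x_2,\dots$ in order. Before each bit, repeat the following step for as long as it applies.

Suppose that, on some cell, a factor $\Psi$ of width $r$ has mean $M$ and a covariance $\Sigma$ that violates its cap $\kappa$. Choose a unit vector $v$ with $s=v^*\Sigma v>\kappa$. The row $g=v^*(\Psi-M)$ satisfies $\mathbb E\|g\|_2^2=s$ on the cell. Round its $2r$ real coordinates to the nearest multiples of $\sqrt{s/r}$. Split the cell according to the resulting vector $z\in\mathbb Z^{2r}$.

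We have $\mathbb E\|z\|_1/(2r)\le2^{-1/2}+\frac12<2$, so Lemma 5 gives $\mathsf H(z)\le7r$ on the cell. The squared rounding error is at most $s/2$, so the new covariance satisfies $\mathbb E\,v^*\Sigma'v\le s/2$. Since $\mathbb E\Sigma'\preceq\Sigma$,
$$\operatorname{tr}\Sigma-\mathbb E\operatorname{tr}\Sigma'\ge v^*(\Sigma-\mathbb E\Sigma')v\ge\kappa/2.$$
In particular the split is nontrivial, so the process terminates.

For each factor, the overall expected trace of the covariance starts at most at $1$ and never increases under refinement. A split of a cell of probability $p$ costs at most $7rp$ and lowers this trace by at least $p\kappa/2$. The splits made for this factor therefore cost at most $14r/\kappa$. ∎

**Lemma 18.** Let $\Psi$ be $\kappa$-capped with $\kappa\ge1/d$. Let $\beta\ge0$ be determined by $\mathcal P_1$. Then
$$\mathcal D(\beta\,\Psi\Psi^*)\le3\,\mathbb E[\beta]\sqrt{n\log(2e\kappa d)}.$$

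*Proof.* The argument below works conditionally on each cell of $\mathcal P_1$, so we may take $\beta=1$. Put $\Delta_t=M_{t+1}-M_t$ and $Q_t=\Sigma_{t+1}+\Delta_t\Delta_t^*$. Then $\mathbb E_tQ_t=\Sigma_t$. Expanding $\Psi$ around $M_t$ gives
$$\mathbb E_t[\xi_t\Psi\Psi^*]=\mathbb E_t[\xi_t\Delta_t]M_t^*+M_t\,\mathbb E_t[\xi_t\Delta_t]^*+B_t,\qquad B_t=\mathbb E_t[\xi_tQ_t].$$
We have $\|M_t\|_F\le1$ and $\sum_t\mathbb E\|\Delta_t\|_F^2\le1$. So the first two terms contribute at most $2\sqrt n$ to $\mathcal D$.

For the third term, let $F(A)=\operatorname{tr}f(A)$, where
$$f(s)=\begin{cases}s\log\dfrac s{2e\kappa},&0\le s\le2\kappa,\\-2\kappa,&s>2\kappa.\end{cases}$$
This function is convex, nonincreasing and nonpositive. The weights $1\pm\xi_t$ are nonnegative with conditional mean $1$, and $\Sigma_t\pm B_t=\mathbb E_t[(1\pm\xi_t)Q_t]$. Jensen's inequality and $Q_t\succeq\Sigma_{t+1}$ give
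$$\tfrac12F(\Sigma_t+B_t)+\tfrac12F(\Sigma_t-B_t)\le\mathbb E_tF(Q_t)\le\mathbb E_tF(\Sigma_{t+1}).\tag{3}$$

Both matrices $\Sigma_t\pm B_t$ are PSD and they sum to $2\Sigma_t$, so their spectra lie in $[0,2\kappa]$. The left side of (3) therefore equals $F(\Sigma_t)+S(\omega\|\omega')$, where
$$\omega=\tfrac12(\Sigma_t+B_t)\oplus\tfrac12(\Sigma_t-B_t),\qquad\omega'=\tfrac12\Sigma_t\oplus\tfrac12\Sigma_t.$$
Pinsker's inequality gives $S(\omega\|\omega')\ge\frac12\|B_t\|_{\rm tr}^2$. Sum (3) over $t$. Convexity and monotonicity of $f$, with $\operatorname{tr}\Sigma_1\le1$, give
$$\tfrac12\sum_t\mathbb E\|B_t\|_{\rm tr}^2\le-F(\Sigma_1)\le-d\,f(1/d)=\log(2e\kappa d).$$
By Cauchy–Schwarz, $\mathcal D(\Psi\Psi^*)\le2\sqrt n+\sqrt{2n\log(2e\kappa d)}$. The claim follows because $\kappa d\ge1$. ∎

### 5.2 The learner and its analysis

For $\delta>0$, let $\mathcal K_T=\{\rho:\phi_T(\rho)\le\delta,\ \mathsf V(\rho,\delta)\le T\}$.

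**Proposition 19.** There are absolute $C_1,C_2$ such that $\operatorname{sfat}_{C_2\delta}(\mathcal K_T)<C_1T$ for all $T\ge1$.

*Proof.* Suppose that $\mathcal K_T$ $\gamma$-shatters a tree of depth $n\ge T$. We construct a scheme of cost $O(T)$ with $\mathcal D(\rho_x)=O(\delta n)$, where both constants are absolute. For $n=C_1T$ with $C_1$ large, Lemma 16 then gives $\gamma=O(\delta)$, as required.

The eigenvalues and eigenvectors below depend on $x$. Write $\rho_x=\lambda_{h+1}I+A^+-A^-$. Each of $A^\pm$ has the form
$$A=\sum_{i\le h}\alpha_iv_iv_i^*,\qquad0\le\alpha_i\le\mu_i,$$
with orthonormal $v_i$. The matrix $\rho_x-I/d$ is the traceless part of $A^+-A^-$. So $\mathcal D(\rho_x)\le2\mathcal D(A^+)+2\mathcal D(A^-)$.

We describe the treatment of one such $A$. The initial information and the factors for both signs are then passed together to Lemma 17. Put $m=\min\{h,\lfloor T/d\rfloor\}$.

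**Step 1: the indices $i\le m$.** Skip this step if $m=0$. Let $u_i=\alpha_iv_i$. Round its $2d$ real coordinates to multiples of $\delta/\sqrt i$, obtaining $\hat u_i$. Then $\|u_i-\hat u_i\|_2\le\delta\sqrt{d/i}$. Include all $\hat u_i$ in $\mathcal P_0$. By Lemma 5, their entropy is at most
$$\sum_{i\le m}2d\Big(\log3+2\,\mathbb E\log\Big(\frac32+\frac{\mu_i\sqrt{i/d}}\delta\Big)\Big)\le7md+4\,\mathbb E\,\mathsf V(\rho_x,\delta)\le11T.$$

The map $P(u)=uu^*/\|u\|_2$, with $P(0)=0$, satisfies $\|P(u)-P(w)\|_{\rm tr}\le3\|u-w\|_2$. This follows from
$$P(u)-P(w)=(u-w)\frac{u^*}{\|u\|_2}+w\Big(\frac u{\|u\|_2}-\frac w{\|w\|_2}\Big)^*.$$
The matrix $\sum_{i\le m}P(\hat u_i)$ is determined by $\mathcal P_0$, so it contributes nothing to $\mathcal D$. The residual $\sum_{i\le m}(P(u_i)-P(\hat u_i))$ has rank at most $2m$ and trace norm at most $6\delta\sqrt{md}\le6\delta\sqrt T$.

Write each of its positive and negative parts as $6\delta\sqrt T\,\Psi\Psi^*$, with $\Psi$ a factor of width $2m$. Cap these factors at $\kappa=1/d$. This costs $O(md)=O(T)$. By Lemma 18, they contribute $O(\delta\sqrt{nT})$.

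**Step 2: blocks of indices $i>m$.** For each $j\ge0$ with $r_j=2^j(m+1)\le h$, define
$$I_j=[r_j,2r_j)\cap[1,h],\qquad Y_j=\sum_{i\in I_j}\alpha_iv_iv_i^*,\qquad w_j=\sqrt{\min\{1,\ell_T(r_j)/T\}}.$$
Put $p_0=\sum_{i\in I_0}\mu_i$, and $p_j=r_j\mu_{r_j}$ for $j\ge1$. Then $\operatorname{tr}Y_j\le p_j$. For $j\ge1$, we also have $\|Y_j\|_{\rm op}\le p_j/r_j$ and $p_j\le2\sum_{i\in I_{j-1}}\mu_i$.

On $(T/d,h]$, the function $\ell_T$ is at least $1$ and changes by at most $\log2$ when its argument changes by a factor of two. Therefore
$$\sum_jp_jw_j\le3\sqrt2\,\phi_T(\rho_x)\le5\delta.\tag{4}$$
By (4), the blocks with $w_j=1$ contribute at most $5\delta n$ to $\mathcal D$.

Call the other blocks *active*, and let $J$ be their number. This set does not depend on $x$. An active block has $1\le d/r_j<e^{T-1}$ or $1\le r_jd/T<e^{T-1}$, so $J\le4T$.

For each active block, include $z_j=1+\lfloor Jp_jw_j/\delta\rfloor$ in $\mathcal P_0$. Since $\sum_jz_j\le6J$, Lemma 5 bounds the added entropy by $O(J)=O(T)$. The numbers $\beta_j=z_j\delta/(Jw_j)$ are then determined by $\mathcal P_0$ and satisfy
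$$\beta_j>p_j,\qquad\sum_{j\text{ active}}\beta_jw_j\le6\delta.$$
Write $Y_j=\beta_j\Psi_j\Psi_j^*$, with $\Psi_j$ a factor of width $r_j$.

**Step 3: caps for the active blocks.** We choose $\kappa_j\ge1/d$ so that
$$\log(2e\kappa_jd)\le3\ell_T(r_j)=3Tw_j^2.\tag{5}$$

- If $r_j\le\sqrt T$, impose $\kappa_j=2^jr_j/T$. These caps cost $O(\sum_j2^{-j}T)=O(T)$ in total. Since $2^j\le r_jd/T$, we have $1\le\kappa_jd\le(r_jd/T)^2$. This gives (5), because here $\ell_T(r_j)=\log(er_jd/T)$.
- If $r_j>\sqrt T$ and $j\ge1$, take $\kappa_j=1/r_j$. This cap is free, since $\Sigma_t\preceq\mathbb E_t\Psi_j\Psi_j^*\preceq I/r_j$. Here $\ell_T(r_j)=\log(ed/r_j)$, so (5) holds.
- If $r_0>\sqrt T$, then $m\ge1$ and $r_0\le2T/d$. Impose $\kappa_0=1/d$, at cost $O(T)$. Then (5) is immediate.

By Lemma 18 and (5), the active blocks contribute
$$O\Big(\sqrt{nT}\ \mathbb E\sum_{j\text{ active}}\beta_jw_j\Big)=O(\delta\sqrt{nT}).$$
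The total cost is $O(T)$. Since $n\ge T$, the total contribution is $O(\delta n)$. ∎

*Proof of Theorem 15.* Set $\delta=\varepsilon/(6C_2)$. For $T=1,2,4,\dots$, run the learner of Lemma 7 on $\mathcal K_T$ until the feedback has excluded that class. By Proposition 19, stage $T$ has $O(T)$ mistakes. Once $T>\mathsf M(\rho,\delta)$, the target lies in $\mathcal K_T$, so the stage never ends. Summing over the stages proves the bound. ∎

### 5.3 Proper learners

Define $\bar\phi_T(\rho)=\sum_{i\le h}\mu_i\sqrt{\min\{1,\log(ed/i)/T\}}$. Define $\bar{\mathsf E}$ from $\bar\phi$ as $\mathsf E$ is defined from $\phi$. For $0<\alpha<1$ and $T\le d^{1-\alpha}$, every index exceeds $T/d$ and $\ell_T(i)\ge\alpha\log(ed/i)$. Hence
$$\sqrt\alpha\,\bar\phi_T\le\phi_T\le\bar\phi_T\qquad(T\le d^{1-\alpha}).\tag{6}$$

**Theorem 20 (Proper upper bound).**

1. For each $T$ and $\delta$, a deterministic algorithm chooses states $X_t$ online so that $\sum_{t\le T}\langle G_t,X_t-X\rangle\le20\delta T$. This holds for all sequences of observables $G_t$ and all states $X$ with $\bar\phi_T(X)\le\delta$.
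2. A deterministic proper learner, given only $d$ and $\varepsilon$, makes $O(1+\bar{\mathsf E}(\rho,\varepsilon/61))$ mistakes on every $\rho$.

The proof is in Appendix A. By (6), $\bar{\mathsf E}(\rho,\delta)\le\mathsf E(\rho,\sqrt\alpha\,\delta)$ whenever the right side is at most $d^{1-\alpha}-1$. In this range, Theorem 11 is therefore tight for proper learners too. Some restriction on the range is necessary.

**Example 21.** At $\varepsilon=d^{-2}$, every deterministic proper learner can be forced to make $\binom d2-1$ mistakes on a pure state. By Corollary 23, $\mathrm{OPT}$ for pure states is only $O(d\log d)$ at this accuracy.

Take the candidates $(e_i+e_j)/\sqrt2$ for $i<j$. The observable $O_{ij}=e_ie_j^*+e_je_i^*$ has value $1$ on its own candidate and $0$ on the others. So $O=\frac1d\sum_{i<j}O_{ij}$ has value $1/d$ on every candidate.

If $\operatorname{tr}O\rho_t<1/d-\varepsilon$, present $O$ and answer $1/d$. Otherwise some pair has $\operatorname{tr}O_{ij}\rho_t\ge2/d^2$. Present that observable and answer $0$. Each round excludes at most one candidate and is a mistake for every candidate that survives.

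## 6 Applications

### 6.1 Comparison with relative entropy

**Corollary 22.** Every state satisfies $\mathsf M(\rho,\varepsilon)\le2\Gamma^2/\varepsilon^2$ and $\Gamma^2=O(S(\rho\|I/d))$. Moreover, for large $d$ and a large absolute constant $C$:

1. If $C\log d\le\Gamma^2/\varepsilon^2\le d^{0.99}$, then $\mathrm{OPT}(\rho,\varepsilon)=\Theta(\Gamma^2/\varepsilon^2)$.
2. If $\log(ed)\le T\le d^{0.99}$ and the feedback is exact, the minimax expected loss $\sum_{t\le T}|\hat y_t-\operatorname{tr}O_t\rho|$ over states with a given spectrum is $\Theta(\Gamma\sqrt T)$.

Proper learners attain both bounds.

*Proof.* From $\phi_T\le\bar\phi_T\le\Gamma/\sqrt T$ we get $\mathsf E\le\bar{\mathsf E}\le\Gamma^2/\varepsilon^2$. From $\log_+u\le u^2$ we get
$$\varepsilon^2\mathsf V\le\sum_ii\mu_i^2\le\Big(\sum_i\mu_i\Big)^2\le\Gamma^2.$$

Let $g(i)=-g(d+1-i)=\sqrt{\log(ed/i)}$ for $i\le h$, with $g=0$ at a middle index. Under the uniform distribution, $g$ is centered and $\mathbb Ee^{g^2/2}<6$. So $g$ is subgaussian: $\log\mathbb Ee^{\eta g}=O(\eta^2)$. The variational formula for relative entropy gives
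$$\eta\Gamma=\eta\sum_i\lambda_ig(i)\le S+O(\eta^2).$$
Optimizing over $\eta$ gives $\Gamma^2=O(S)$.

For $\log(ed)\le T\le d^{0.995}$, (6) gives $\phi_T=\Theta(\Gamma/\sqrt T)$. Item 1 now follows from Theorems 11 and 20. For item 2, Proposition 13 with parameter $KT$ gives a code of length $T$ and bias $\Omega(\Gamma/\sqrt T)$. With uniform bits, the expected loss in each round is at least the bias. The upper bound is Theorem 20(1) with $G_t=\operatorname{sgn}(\hat y_t-b_t)O_t$. ∎

The loss in item 2 is the realizable $L_1$ regret of [9]. In this range of $T$, their factor $\sqrt S$ can thus be lowered to $\Gamma$ and no further, for every spectrum.

### 6.2 Flat states and noisy states

**Corollary 23.** Let $\rho$ be flat of rank $r\le d/2$, and let $\varepsilon$ be below an absolute constant. Put $u=\varepsilon^2rd$. Then $\mathrm{OPT}(\rho,\varepsilon)=\Theta(g)$, where
$$g=\begin{cases}\varepsilon^{-2}\log(e\min\{d/r,u\}),&u\ge1,\\rd\log(e/u),&u<1.\end{cases}$$

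*Proof.* Scaling $\varepsilon$ by a constant changes $g$ by at most a constant factor. So it suffices to prove $\mathsf M(\rho,2\varepsilon)=O(g)$ and $\mathsf M(\rho,\varepsilon/5)=\Omega(g)$ for $\varepsilon\le1$. Here $\mu_i=1/r$ for $i\le r$, and $\mu_i=0$ otherwise.

Suppose $u\ge1$, and put $L=\varepsilon^2g$. Then $\mathsf V(\rho,\varepsilon)=0$.

- For $T=\lceil g\rceil$, we have $\ell_T(i)\le L+\log(r/i)$ for $i\le r$. The average of $\log(r/i)$ over $i\le r$ is at most $1$. So $\phi_T\le\sqrt{(L+1)/T}\le2\varepsilon$, and $\mathsf E(\rho,2\varepsilon)\le g$.
- For $T=\lceil g/4\rceil$, we have $T\le\min\{g,rd/2\}$, since $1\le g\le rd$. For $r/2<i\le r$, we have $id/T>1$ and $id/T\ge u/(2L)\ge\sqrt u/4$. It follows that $\ell_T(i)\ge L/4$. So $\phi_T\ge\varepsilon/4$, and $\mathsf E(\rho,\varepsilon/5)\ge g/4$.

Suppose $u<1$. We always have $\mathsf E\le rd$. The case $u=1$ and monotonicity in $\varepsilon$ give $\mathsf E(\rho,\varepsilon/5)\ge rd/4$. Finally, $\mathsf V(\rho,\varepsilon)\le\frac{rd}2\log\frac1u$, while the indices $r/2<i\le r$ give $\mathsf V(\rho,\varepsilon/5)\ge\frac{rd}4\log\frac1u$. ∎

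**Depolarization.** Replacing $\rho$ by $p\rho+(1-p)I/d$ multiplies every $\mu_i$ by $p$. The complexity therefore becomes exactly $\mathsf M(\rho,\varepsilon/p)$. If $\rho$ is pure, the relative entropy of the noisy state lies between $p\log(pd/e)$ and $p\log d$.

Take $p=d^{-1/2}$, and let $\varepsilon/p$ be a small constant. The relative-entropy bound is then $\Theta(\sqrt d\log d)$, while $\mathrm{OPT}=\Theta(\log d)$. The proper learner of Theorem 20 attains the latter without knowing $p$.

### 6.3 Nearly uniform spectra

For the following states, the relative-entropy bound cannot be improved.

**Corollary 24.** Suppose $s/d\le\mu_{\lceil d/4\rceil}\le\mu_1=O(s/d)$. For a small absolute $c>0$ and $s/d\le\varepsilon\le cs$, both $\mathrm{OPT}(\rho,\varepsilon)$ and $S/\varepsilon^2$ are $\Theta(s^2/\varepsilon^2)$.

*Proof.* For $T\le d^2/8$, the indices in $(d/8,\lceil d/4\rceil]$ give $\phi_T\ge s/(8\sqrt T)$. Theorem 11 then gives $\mathrm{OPT}=\Omega(s^2/\varepsilon^2)$. Conversely,
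$$S\le d\operatorname{tr}(\rho-I/d)^2\le d^2\mu_1^2=O(s^2).$$
Corollary 22 and Theorem 15 give the upper bound on $\mathrm{OPT}$. Corollary 22 also gives $S=\Omega(\Gamma^2)=\Omega(s^2)$. ∎

A normalized GUE Hamiltonian has bounded norm and a semicircular spectrum with probability $1-o(1)$. Its Gibbs state at $\beta\le1$ then satisfies the hypothesis with $s=\Theta(\beta)$. Since Theorem 11 holds for a Haar-random eigenbasis, the lower bound also holds on average over this ensemble.

## Appendix A. Proof of the Proper Upper Bound

*Proof of Theorem 20.* We use the sequential Rademacher relaxation of [16]. Let $\mathcal K=\{X:\bar\phi_T(X)\le\delta\}$, and define
$$U_T(B)=\max_{X\in\mathcal K}\langle B,X\rangle,\qquad U_t(B)=\sup\ \mathbb E\,U_T\Big(B+2\sum_{s=t+1}^Tx_sG_s\Big).$$
Here the $x_s$ are uniform signs. The supremum is over observables $G_s$ that depend on the preceding signs.

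Each $U_t$ is convex and satisfies $U_t(B+B')\le U_t(B)+U_T(B')$. So its subgradients lie in the convex hull of $\mathcal K$, and are states. For every observable $G$, we also have
$$U_{t-1}(B)\ge\tfrac12U_t(B+2G)+\tfrac12U_t(B-2G).$$

In round $t$, put $B=-\sum_{s<t}G_s$ and play $X_t\in\partial U_t(B)$. Then
$$\begin{aligned}U_t(B-G_t)&\le\tfrac12U_t(B)+\tfrac12U_t(B-2G_t)\\&\le U_{t-1}(B)+\tfrac12\big(U_t(B)-U_t(B+2G_t)\big)\\&\le U_{t-1}(B)-\langle G_t,X_t\rangle.\end{aligned}$$
Summing over $t$ shows that the regret is at most $U_0(0)$.

To bound $U_0(0)$, let $B=\sum_sx_sG_s$ and let $B^\circ$ be its traceless part. The increments of $B^\circ$ have norm at most $2$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}e^Ae^{A'}$ to one increment at a time gives
$$\mathbb E\operatorname{tr}e^{\eta B^\circ}\le d\,e^{2\eta^2T}.$$
Average this over $\eta\sim N(0,1/(8T))$, as in the Gaussian mixture of [9]. The variable $Z=\frac1d\operatorname{tr}\exp((B^\circ)^2/(16T))\ge1$ then satisfies $\mathbb EZ\le\sqrt2$.

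We have $s_i(B^\circ)^2\le16T\log(Zd/i)$ and $s_i(B^\circ)\le2T$. Hence
$$s_i(B^\circ)\le4T\sqrt Z\sqrt{\min\{1,\log(ed/i)/T\}}.$$
Decompose $X\in\mathcal K$ as in Proposition 19. Von Neumann's trace inequality gives
$$\langle B,X-I/d\rangle=\langle B^\circ,A^+-A^-\rangle\le2\sum_{i\le h}\mu_is_i(B^\circ)\le8\delta T\sqrt Z.$$
Since $\mathbb E\langle B,I/d\rangle=0$, we get $U_0(0)\le16\cdot2^{1/4}\delta T\le20\delta T$. This proves item 1.

For item 2, set $\delta=\varepsilon/61$ and run stages $T=1,2,4,\dots$. Update only when $|\hat y_t-b_t|\ge2\varepsilon/3$, using $G=\operatorname{sgn}(\hat y_t-b_t)O_t$. End a stage after $T$ updates. Every mistake causes an update, and every update adds at least $\varepsilon/3>20\delta$ to the regret against $\rho$. So a stage with $T>\bar{\mathsf E}(\rho,\delta)$ never ends. Summing over the stages proves item 2. ∎

## Appendix B. Stability in the Accuracy

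The next lemma derives item 3 of Theorem 3 from items 1 and 2.

**Lemma 25.** For each fixed integer $k\ge1$, we have $\mathsf M(\rho,\varepsilon/k)=O_k(\mathsf M(\rho,\varepsilon)+\log d)$.

*Proof.* Let $T=\max\{\mathsf E(\rho,\varepsilon)+1,\lceil\log(ed)\rceil\}$. Then $\ell_T\le T$, so the truncation in $\phi_T$ has no effect. Hence $\phi_{4k^2T}\le\phi_T/(2k)\le\varepsilon/(2k)$, and
$$\mathsf E(\rho,\varepsilon/k)\le\mathsf E(\rho,\varepsilon/(2k))<4k^2T.$$

If $\mathsf V(\rho,\varepsilon/k)>0$, let $j$ be the largest index with $\mu_j\sqrt{j/d}>\varepsilon/k$. Then
$$\mathsf V(\rho,\varepsilon/k)\le\mathsf V(\rho,\varepsilon)+jd\log k.$$
For $T'=\lfloor jd/2\rfloor$, the indices in $(j/2,j]$ give $\phi_{T'}\ge j\mu_j/(2\sqrt{T'})>\varepsilon/(2k)$. So $T'<4k^2T$, and $jd\le3T'<12k^2T$. ∎
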